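# Bias Learning with Smooth Activations Needs Only Polylogarithmic Overparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams et al. (2025) proved that a one-hidden-layer network with frozen random weights becomes a universal approximator when its biases are tuned. Their argument needs width $(1/\epsilon)^{\Omega(n)}$ to imitate a fully trained network of $n$ units to accuracy $\epsilon$, and they left the true scaling open. We determine it, nearly exactly, for the logistic and tanh activations. In input dimension $d$, with $L=\log(n/\epsilon)$, a random network of width
$$O\big(n(\log L)^{d-1}+(L\log L)^d\big)$$
imitates every $n$-unit network with bounded weights through its biases alone. Width $\Omega\big(n(\log L)^{d-1}+L^d\big)$ is necessary. We also prove that width $n\,\mathrm{poly}(L)$ suffices for softplus, SiLU, GELU and a class of smooth activations that vanish on a half-line. The proofs replace the search for a matching sub-network by a fixed-point argument.

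## 1 Introduction

Classical universal approximation theory lets every parameter of a network be tuned (Hornik, 1993; Pinkus, 1999). Fine-tuning methods in machine learning, and models of input-driven adaptation in neuroscience, raise the question of what remains possible when the weights cannot change. Williams et al. (2025) studied the extreme case, called *bias learning*, in which both weight matrices of a one-hidden-layer network are random and frozen. Their Theorem 1 shows that, with high probability, a wide enough network of this kind approximates any given continuous function.

Their proof first approximates the target by a fully trained *teacher* with $n$ units. It then waits for a near-copy of the teacher to appear among the random units, and switches the others off. This gives a width of $(1/\epsilon)^{\Omega(n)}$. It also requires an activation that is exactly zero on a half-line. More careful matching could reduce the width to a power of $1/\epsilon$, but no further, because $m$ random weight vectors come only within a power of $1/m$ of a prescribed one.

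We show that for smooth activations no matching is needed. With the same architecture, weight distribution and norm, we prove that:

1. for logistic and tanh units, freezing the weights costs a factor $(\log\log(n/\epsilon))^{d-1}$ in width, plus an additive term $(\log(n/\epsilon))^{d+o(1)}$;
2. this factor is optimal up to a constant, and the exponent $d$ of the additive term is optimal;
3. a polylogarithmic factor suffices for a broad class of smooth activations.

In both upper bounds, one draw of the weights serves all teachers simultaneously.

### 1.1 Related works

**Machine learning.** The closest work is Williams et al. (2025). They observe that the unit-pruning theorem of Malach et al. (2020), which allows the output to be rescaled, points to widths polynomial in $1/\epsilon$. For the strong lottery ticket hypothesis, Pensia et al. (2020) reduced polynomial to logarithmic overparameterization, by pruning individual weights in a deeper network. When whole units of a bias-free ReLU network are pruned, Ferré et al. (2026) showed that width $\Omega(1/\epsilon)$ is necessary. Chaudhari and Moura (2026) analyze the training dynamics of bias-only ReLU networks. We know of no earlier width bound for bias learning that is polylogarithmic in $1/\epsilon$.

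**Approximation theory.** Optimal and spectral rates are known for smooth random features when the output layer is trained (Fu and Wang, 2026; Ming and Yu, 2026). The attainable functions then form a linear space. In bias learning they form a sum of curves with prescribed coefficients, as in equal-weight quadrature. The use of Brouwer's theorem for such problems comes from the theory of designs (Bondarenko et al., 2013; Kane, 2015).

In particular, we borrow from Kane the idea of selecting points continuously in a dual variable, so that the number of points in transit is at most the dimension. The same count appears in the Shapley–Folkman lemma. Kane's points all move in one space, whereas each of our units is confined to its own random curve. We handle this with a stopping rule that caps the contribution of every unit, and with a sharp estimate of how many units respond to a given linear functional.

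## 2 Theory results

### 2.1 Upper bounds for feedforward networks

We study the network
$$y_m(x,b)=\sum_{i=1}^m a_i\,\phi(w_i\cdot x+b_i),\qquad a_i\in\mathbb R^l,\quad w_i\in\mathbb R^d. \tag{1}$$
All entries of the $a_i$ and $w_i$ are independent and uniform on $[-R,R]$, and only $b\in\mathbb R^m$ is tuned. Inputs lie in a compact set $U\subset\mathbb R^d$. We write $\|\cdot\|$ for the 1-norm on $\mathbb R^l$, and $\|f\|_U=\sup_{x\in U}\|f(x)\|$. The network *$\epsilon$-covers* a set of functions if each $h$ in the set has a bias vector $b$ with $\|h-y_m(\cdot,b)\|_U\le\epsilon$.

**Definition 1.** A continuous function $\phi\not\equiv0$ is *silenceable* if $\phi(t)\to0$ as $t\to-\infty$.

Every activation admitted by Theorem 1 of Williams et al. is silenceable. A small change to their argument extends that theorem to this larger class.

**Proposition 1.** *Let $\phi$ be silenceable, $h:U\to\mathbb R^l$ continuous and $\epsilon>0$. The probability that (1) $\epsilon$-covers $\{h\}$ tends to $1$ as $m\to\infty$.*

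Our main results bound the width, and need two more definitions.

**Definition 2.** Let $s\ge1$. A smooth silenceable $\phi$ is *$s$-regular* if, for some constant $C_\phi$,
$$\sup_{t}|\phi^{(j)}(t)|\le C_\phi^{\,j}(j!)^s\quad(j\ge1),\qquad |\phi(t)|\le C_\phi e^{t/C_\phi}\quad(t\le0).$$

The logistic function $\sigma(t)=1/(1+e^{-t})$, softplus, SiLU and GELU are 1-regular by Cauchy's estimates, since their derivatives are bounded and analytic in a strip. The function $e^{-1/t}\mathbf 1_{t>0}$ is 2-regular, and it vanishes on a half-line as Williams et al. require.

**Definition 3.** Fix $0<\gamma<R$ and $0<\beta\le\infty$. The *teacher class* $\mathcal T(V)$ is the closure in $\|\cdot\|_U$ of the networks $\sum_j a_j^*\phi(w_j^*\cdot x+b_j^*)$, of any width, with
$$\sum_j\|a_j^*\|\le V,\qquad w_j^*\in[-\gamma,\gamma]^d,\qquad |b_j^*|\le\beta .$$

From now on $V\ge1$, $\epsilon,\delta\in(0,1)$, and
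$$L=\max\{3,\ \log(V/\epsilon),\ \log(1/\delta)\},\qquad \Lambda=\log L .$$
Positive constants $c,C$ may change from line to line. They depend only on $d,l,U,\gamma,R,\phi,s$, and on $\beta$ when it is finite.

**Theorem 1.** *Let $\phi$ be the logistic function or $\tanh$, and let $\beta=\infty$. If*
$$m\ge C\big(V\Lambda^{d-1}+L^d\Lambda^d\big),$$
*then (1) $\epsilon$-covers $\mathcal T(V)$ with probability at least $1-\delta$.*

**Theorem 2.** *Let $\phi$ be $s$-regular and $\beta<\infty$. The same conclusion holds if*
$$m\ge C L^{sd}\big(V+L^{sd}\Lambda\big).$$

**Corollary 1.** *Let $h$ be within $\epsilon$ of an $n$-unit network with weights in $[-\gamma,\gamma]$ and biases at most $\beta$ in modulus. With probability at least $1-\delta$, bias learning approximates $h$ within $2\epsilon$ at the widths of Theorems 1 and 2, with $V$ replaced by $n$.*

Indeed, that network lies in $\mathcal T(\max\{1,l\gamma n\})$. For each activation named above, every continuous $h$ has such an $n$ (see the proof of Proposition 1).

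**Proof intuition.** Up to a negligible error, all units lie in a space of polynomials of dimension $N$, where $N\approx L^d$ for analytic $\phi$. Given a linear functional on this space, raise each bias from the silent regime until the unit's response first reaches a threshold in absolute value. Keep the unit there if the response is positive, and silence it otherwise.

If the functional responds strongly to some teacher unit, then a fraction $\eta$ of the random units respond too, and together they outweigh the teacher. The rule can be made continuous in the functional at the price of $N$ badly placed units, each of which does bounded harm. Brouwer's theorem then gives biases whose error no functional can detect. For sigmoids, a complex-analytic estimate gives $\eta\gtrsim\Lambda^{1-d}$.

### 2.2 Lower bounds

**Theorem 3.** *Let $\phi$ be the logistic function or $\tanh$, let $\beta=\infty$, and let $U$ have an interior point. Suppose $L=\log(V/\epsilon)\ge C$.*

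*(a) If $m\le cV\Lambda^{d-1}$, then (1) $\epsilon$-covers the single target $h(x)=(V\phi(\gamma x_1),0,\dots,0)$ with probability at most $1/4$.*

*(b) If $m\le cL^d$, then some fixed $h\in\mathcal T(V)$ is $\epsilon$-covered with probability at most $1/4$.*

Hence the least width $m^*$ that $\epsilon$-covers $\mathcal T(V)$ with probability at least $1/2$ satisfies
$$c\big(V\Lambda^{d-1}+L^d\big)\le m^*\le C\big(V\Lambda^{d-1}+L^d\Lambda^d\big).$$
In particular, $m^*=\Theta(V\Lambda^{d-1})$ whenever $V\ge L^d\Lambda$. For fixed $V$, we have $m^*=(\log(1/\epsilon))^{d+o(1)}$.

**Proof intuition.** By analyticity, relative accuracy $e^{-L}$ on $U$ forces rough agreement on a ball of radius about $\Lambda$. On that ball, essentially only the units pointing within an angle $1/\Lambda$ of the teacher can help, which gives (a). Part (b) compares the $L^{d+1}$ bits needed to specify a teacher with the $O(L)$ useful bits in each bias.

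## 3 Discussion

Williams et al. asked whether a given number of parameters might achieve the same performance whether they are weights or biases. For sigmoidal networks with bounded weights in fixed dimension, Theorems 1 and 3 give a precise answer. Once the teacher has more than polylogarithmically many units, the worst-case exchange rate is $\Theta\big((\log\log(n/\epsilon))^{d-1}\big)$.

Four limitations remain. First, the upper and lower bounds on the additive term differ by a factor $\Lambda^d$, and we do not claim that the exponents in Theorem 2 are optimal. Second, the width bounds rely on smoothness and do not cover the ReLU. Third, the constants depend on the dimension, and the budget $V$ needed for a rough target can be very large. Fourth, the biases come from a fixed-point theorem, so we do not show that gradient descent finds them.

## A Mathematical Proofs

### A.1 Random network formulation

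On $\mathbb R^d$ and $\mathbb C^d$, $|\cdot|$ is the maximum norm and $|\cdot|_2$ is the Euclidean norm. Fix $D\ge1$ with $\sum_j|x_j|\le D$ on $U$, so that $|w\cdot x|\le D|w|$. For a signed measure $\mu$ on $U$, with total variation $\|\mu\|$, put
$$Q_\mu(w,b)=\int\phi(w\cdot x+b)\,d\mu(x),\qquad S_\mu=\sup_{|w|\le\gamma,\ |b|\le\beta}|Q_\mu(w,b)|.$$
A bounded linear functional $u$ on $C(U;\mathbb R^l)$ is a tuple of measures $(\mu_1,\dots,\mu_l)$ with $\|\mu_j\|\le\|u\|$. It satisfies
$$u(h)\le V\max_jS_{\mu_j}\qquad\text{for all }h\in\mathcal T(V). \tag{2}$$

We use the following published results.

**(F1) Polynomial inequalities** (Cheney, 1966). A polynomial $P$ of degree at most $q$ with $|P|\le1$ on $[-1,1]$ satisfies $|P'(t)|\le q^2$ (Markov) and $|P'(t)|\le q/\sqrt{1-t^2}$ (Bernstein) there. For $1\le j\le q/2$, every $f\in C^j[-1,1]$ is within $(\pi/q)^j\sup|f^{(j)}|$ of a polynomial of degree at most $q$ (Jackson). The best uniform polynomial approximant depends continuously on $f$.

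**(F2) Relative VC inequality** (Anthony and Shawe-Taylor, 1993). Suppose a class of sets induces at most $G$ subsets on any $2m$ points, and draw $m$ independent samples. The probability that some set of probability at least $p$ contains fewer than $pm/2$ samples is at most $4Ge^{-pm/16}$.

**(F3) Remez inequality** (Brudnyi and Ganzburg, 1973). If $E$ is a measurable subset of a convex body $B\subset\mathbb R^d$ and $P$ has degree at most $k$, then
$$\sup_B|P|\le(4d\operatorname{vol}B/\operatorname{vol}E)^k\sup_E|P|.$$

**(F4) Band-limited functions** (Boas, 1954). An entire function of exponential type at most $1$ that is bounded by $1$ on $\mathbb R$ is bounded by $e^{|\operatorname{Im}t|}$ on $\mathbb C$. If $f\in L^1(\mathbb R)$ and $\hat f$ is supported in $[-1,1]$, then $\|f'\|_{L^1}\le\|f\|_{L^1}$. Here $\hat f(\tau)=\int f(t)e^{-i\tau t}dt$.

### A.2 Proofs from Section 2.1

**Proof of Proposition 1.** A silenceable $\phi$ is non-polynomial on some interval. By Hornik (1993), networks with biases in any such interval and input weights in $[-\gamma,\gamma]^d$ are dense in $C(U;\mathbb R^l)$. Take one within $\epsilon/2$ of $h$. Split its units into equal copies until the output weights also lie in $[-\gamma,\gamma]$, and call the resulting width $n$.

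The weights of each teacher unit have a neighborhood, of positive probability, on which that unit changes by at most $\epsilon/(4n)$. Divide the random units into $n$ nearly equal groups. With probability tending to $1$, for every $j$, group $j$ contains a unit in the $j$th neighborhood. Give these units the teacher's biases. Make the other biases so negative that the remaining units contribute at most $\epsilon/4$. ∎

The next lemma is the common core of Theorems 1 and 2.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $\phi$ be continuous, $K\ge1$, $\eta\in(0,1]$, and let $m,q,T$ be positive integers. Put*
$$N=l(q+1)^d,\qquad \zeta=\frac{\epsilon}{8m^2(1+lR)}.$$
*Assume that:*

*(i) on every interval of length $2RD+1$, $\phi$ is within $\zeta$ of a polynomial of degree at most $q$, and $|\phi|\le\zeta$ on $(-\infty,RD-T]$;*

*(ii) whenever $\|\mu\|\le m/\epsilon$ and $S_\mu\ge K$, a uniform $w\in[-R,R]^d$ satisfies $\max_{|b|\le T}|Q_\mu(w,b)|\ge12/R$ with probability at least $\eta$;*

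*(iii) $\eta m\ge C_0\big(KV+N\log(2NT/\eta)+\log(2/\delta)\big)$.*

*Then (1) $\epsilon$-covers $\mathcal T(V)$ with probability at least $1-\delta$.*

*Proof.* Put $k=\eta m/16$ and $J=8Tq^2$. For large $C_0$, (iii) gives
$$k\ge KV+1,\qquad k\ge8N,\qquad 4(9mJ)^Ne^{-\eta m/64}\le\delta. \tag{3}$$
The last inequality uses $q\le N$ and $\log(\eta m/N)\le\eta m/(128N)+\log128$. Note also that $V\le m$.

*Step 1: reduction to polynomials.* Let $\Pi\subset C(U;\mathbb R^l)$ consist of the polynomials of degree at most $q$, so that $\dim\Pi\le N$. Let $P_b$ be the best approximant of degree $q$ to $t\mapsto\phi(t+b)$ on $[-RD,RD]$. Define
$$f_{a,w,b}(x)=a\phi(w\cdot x+b),\qquad \tilde f_{a,w,b}(x)=aP_b(w\cdot x).$$
Then $\tilde f_{a,w,b}\in\Pi$ is continuous in $b$ and lies within $\|a\|\zeta$ of $f_{a,w,b}$. Consequently each $h\in\mathcal T(V)$ is within $V\zeta$ of some $\tilde h\in\Pi$.

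For a unit with weights $(a,w)$ and a functional $z\in\Pi^*$, write $g(b)=z(\tilde f_{a,w,b})$. Suppose $\|z\|\le m/\epsilon$, and let $u$ be a norm-preserving extension of $z$ to $C(U;\mathbb R^l)$. Then
$$|g(b)-u(f_{a,w,b})|\le(m/\epsilon)\,lR\zeta\le1/(8m). \tag{4}$$
By (i) and (4), $|g|\le1/(4m)$ on $(-\infty,-T]$. Likewise, on every interval of length $1$, $g$ is within $1/4$ of a polynomial in $b$ of degree at most $q$.

*Step 2: a stopping rule.* Let $t_j=-T+j/(4q^2)$ for $j\in\mathbb Z$, so that $t_J=T$. We claim that, when $\|z\|\le m/\epsilon$,
$$|g(t_i)|\le2\ \text{ for all }i<j\quad\Longrightarrow\quad|g|\le5\ \text{ on }(-\infty,t_j]. \tag{5}$$
To see this, let $P$ approximate $g$ within $1/4$ on $I=[t_j-1,t_j]$. Each point of $I$ is within $1/(4q^2)$ of some $t_i\in I$ with $i<j$. Markov's inequality gives $\max_I|P'|\le2q^2\max_I|P|$, so
$$\max_I|P|\le\tfrac94+\tfrac12\max_I|P|.$$
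Hence $|g|\le5$ on $I$. The same argument for smaller $j$ proves (5).

Give each unit an auxiliary threshold $\theta$, uniform on $[1,2]$ and independent of everything else. Say that the unit *exits* at $z$ if $|g(t_j)|>\theta$ for some $1\le j\le J$. Say that it *fires* if moreover $g(t_j)>\theta$ at the first such $j$. Put $b^*(z)=t_j$, for that first $j$, if the unit fires, and $b^*(z)=-T$ otherwise. For $\|z\|\le m/\epsilon$, (5) shows that
$$|g|\le5\quad\text{on }(-\infty,b^*(z)]. \tag{6}$$
By (4) and (5), the unit must exit if $|u(f_{a,w,b})|\ge6$ for some $|b|\le T$.

*Step 3: many units fire.* Call $z$ *active* if $\|z\|\le m/\epsilon$ and $z(\tilde h)=k$ for some $h\in\mathcal T(V)$. In that case
$$u(h)\ge k-(m/\epsilon)V\zeta\ge KV.$$
By (2), some component $\mu_j$ of $u$ has $S_{\mu_j}\ge K$. By (ii), with probability at least $\eta$ over $w$, there is $|b|\le T$ with $|Q_{\mu_j}(w,b)|\ge12/R$.

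Fix such $w$ and $b$, and all coordinates of $a$ except the $j$th. The inequality $|u(f_{a,w,b})|<6$ confines that coordinate to an interval of length at most $R$. So a random unit exits with probability at least $\eta/2$. Replacing $a$ by $-a$ changes the sign of $g$, so it fires with probability at least $\eta/4$.

Which of $2m$ given units fire is determined by the signs of $4mJ$ affine functions of $z$. These have at most $(8mJ+1)^N\le(9mJ)^N$ sign patterns. By (F2) and (3), the following holds with probability at least $1-\delta$:
$$\text{at every active }z,\text{ at least }\eta m/8=2k\text{ of the }m\text{ units fire.} \tag{7}$$

*Step 4: making the rule continuous.* Define the closed sets
$$H_i=\{z\in\Pi^*:\ |z(\tilde f_{a_i,w_i,t_j})|=\theta_i\text{ for some }1\le j\le J\}.$$
Almost surely no $N+1$ of them have a common point. Indeed, given the weights, a common point would put the corresponding vector of $N+1$ thresholds in one of finitely many subspaces of dimension at most $N$. Fix an outcome in which this property and (7) both hold.

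Let $Z=\{z:\|z\|\le3k/\epsilon\}$. By compactness there is $r\in(0,1]$ such that every ball of radius $r$ centered in $Z$ meets at most $N$ of the $H_i$. Decrease $r$ so that $r\|\tilde f_{a_i,w_i,b}\|_U\le1$ for all $i$ and all $|b|\le T$. These balls lie in $\{\|z\|\le m/\epsilon\}$.

For $z\in Z$, let $b_i(z)$ be the average of $b_i^*$ over the ball of radius $r$ about $z$. Then $b_i$ is continuous, and so is
$$Y(z)=\sum_{i=1}^m\tilde f_{a_i,w_i,b_i(z)}.$$
We bound the contribution of unit $i$ to $z(Y(z))$.

- If the ball misses $H_i$, then $b_i^*$ is constant on it. The unit contributes at least $1$ if it fires at $z$, and at least $-1/(4m)$ otherwise.
- If the ball meets $H_i$, we still have $-T\le b_i(z)\le b_i^*(z')$ for some $z'$ in the ball. By (6) at $z'$ and the choice of $r$, the unit contributes at least $-6$.

If $F(z)$ units fire at $z$, it follows that
$$z(Y(z))\ge F(z)-N-6N-\tfrac14\ge F(z)-k. \tag{8}$$

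*Step 5: the fixed point.* Fix $h\in\mathcal T(V)$. For $v$ in the closed unit ball $B$ of $\Pi^*$, put
$$z(v)=\frac{k\,v}{\max\{\epsilon/3,\ v(\tilde h)\}}\in Z,\qquad E(v)=\tilde h-Y(z(v)).$$
If $v(\tilde h)\ge\epsilon/3$, then $z(v)$ is active, and (7) and (8) give $v(E(v))\le0$. Otherwise $z(v)=3kv/\epsilon$, and (8) gives $v(Y(z(v)))\ge-\epsilon/3$. In both cases $v(E(v))\le2\epsilon/3$.

Identify $\Pi$ with $\Pi^*$ through any inner product, and let $\operatorname{proj}_B$ be the nearest-point projection for that inner product. By Brouwer's theorem, the map $v\mapsto\operatorname{proj}_B(v+E(v))$ has a fixed point $v_0$. This means that $v(E(v_0))\le v_0(E(v_0))$ for all $v\in B$. Taking the supremum over $v$ gives $\|E(v_0)\|_U\le2\epsilon/3$. With the biases $b_i=b_i(z(v_0))$,
$$\|h-y_m(\cdot,b)\|_U\le2\epsilon/3+V\zeta+mlR\zeta\le\epsilon .$$
The covering property does not involve the auxiliary thresholds, so the lemma follows. ∎

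We record two facts used in both theorems. First, for silenceable $\phi$ it suffices to treat one width of the stated order. Additional units can be silenced, at the cost of replacing $\epsilon$ by $\epsilon/2$.

Second, let $\phi$ be $s$-regular and put $H=\log(m/\epsilon)$, which will be at least $3$. Jackson's inequality bounds the polynomial error in (i) by $(Cj^s/q)^j$. Taking $j=\lfloor cq^{1/s}\rfloor$, and using the exponential left tail of $\phi$, shows that (i) holds with
$$q=\lceil CH^s\rceil,\qquad T=\lceil CH\rceil. \tag{9}$$

**Proof of Theorem 1.** Let $m_0=\lceil C_*(V\Lambda^{d-1}+L^d\Lambda^d)\rceil$, with $C_*$ large.

*Logistic activation.* Take $m=m_0$, so that $H\le CL\log C_*$, and use (9) with $s=1$. Suppose $\|\mu\|\le e^H$ and $S_\mu\ge K\ge1$. By Lemma 3 below, $\sup_b|Q_\mu(w,b)|\ge cK$ with probability at least $c(\log H)^{1-d}$. Since $1-\sigma(t)=\sigma(-t)$, restricting to $|b|\le T$ lowers this supremum by at most $\|\mu\|\zeta\le1$.

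Thus (ii) holds with a constant $K$ and $\eta=c(\log H)^{1-d}$. Condition (iii) follows from
$$m_0\ge C(\log H)^{d-1}\big(V+H^d\log H+L\big).$$
This is true for large $C_*$, because the right side is at most $C(\log C_*)^{2d}m_0/C_*$. Lemma 1 applies.

*Tanh activation.* Let $m\ge m_0$. A vertex of the polytope
$$\Big\{t\in[-1,1]^{m-m_0}:\ \sum_{i>m_0}t_ia_i=0\Big\}$$
has at most $l$ coordinates different from $\pm1$. Rounding them gives signs for which $v_1=\sum_{i>m_0}\pm a_i$ has norm at most $l^2R$. Large biases with these signs bring the total output of the units $i>m_0$ within $\epsilon/2$ of $v_1$.

Since $\tanh t=2\sigma(2t)-1$, the first $m_0$ units form a logistic network with weights uniform on $[-2R,2R]$, minus the constant $v_2=\sum_{i\le m_0}a_i$. By Hoeffding's inequality, $\|v_2\|\le C\sqrt{m_0L}$ with probability at least $1-\delta/2$. Constants are limits of logistic units. So for every $h\in\mathcal T(V)$, the function $h-v_1+v_2$ lies in the logistic teacher class with weight bound $2\gamma$ and budget $V'=3V+C\sqrt{m_0L}$.

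Apply the logistic case with $(V',\epsilon/2,\delta/2)$. It covers all targets at once, so the dependence of $v_1,v_2$ on the weights is harmless. The new value of $L$ is at most $CL\log C_*$. Moreover $\sqrt{m_0L}\,\Lambda^{d-1}\le m_0/\sqrt{C_*}$, because $L\Lambda^{2d-2}\le L^d\Lambda^d$. The required width is therefore at most $C(\log C_*)^{2d}m_0/\sqrt{C_*}$, which is at most $m_0$ for large $C_*$. ∎

**Proof of Theorem 2.** Use (9), with $T\ge\beta$, and put $K=6+48/R$. Suppose $\|\mu\|\le e^H$ and $S_\mu\ge K$. Choose $|w_0|\le\gamma$ and $|b_0|\le\beta$ with $|Q_\mu(w_0,b_0)|\ge K/2$.

With $P_{b_0}$ as in Step 1 above, $P(w)=\int P_{b_0}(w\cdot x)\,d\mu$ is a polynomial of degree at most $q$. On $[-R,R]^d$ it is within $1$ of $Q_\mu(\cdot,b_0)$, and it is bounded by $Ce^H$. Define
$$W(w)=\Big(1-\frac{|w-w_0|_2^2}{4dR^2}\Big)^{\lceil C'H\rceil},$$
which takes values in $[0,1]$ on the cube.

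For large $C'$ we have $|PW|\le1$ at all points of the cube with $|w-w_0|\ge(R-\gamma)/2$. On the other hand, $|PW|(w_0)\ge K/2-1\ge2$. So $|PW|$ attains its maximum over the cube at a point $w_1$ with $|w_1|\le(R+\gamma)/2$.

The degree of $PW$ is at most $Cq$. By Bernstein's inequality in each variable, $|PW|$ stays above half its maximum on a cube of side $c/q$ about $w_1$. On that cube,
$$|Q_\mu(w,b_0)|\ge\tfrac12(K/2-1)-1=12/R.$$
Thus (ii) holds with $\eta=cq^{-d}$.

Condition (iii) follows from $m\ge CH^{sd}(V+H^{sd}\log H+L)$. This holds for $m=\lceil C_*L^{sd}(V+L^{sd}\Lambda)\rceil$ with $C_*$ large, since again $H\le CL\log C_*$. ∎

**Remark.** For silenceable activations, the bounds extend to independent units drawn from any common density that is bounded below on $[-R,R]^{l+d}$, including Gaussian and heavy-tailed ones. Such a law is a mixture with a uniform component. One uses the units drawn from that component and silences the rest. The constants then depend on the lower bound for the density.

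### A.3 Proof from Section 2.2

**Proof of Theorem 3.** It suffices to consider the first output coordinate. Translating the inputs changes only biases, so assume that $U$ contains a Euclidean ball of radius $r$ about $0$. The target in (a) becomes $h(x)=V\phi(\gamma x_1+b_0)$ for a fixed $b_0$.

(a) Suppose $m\le V\Lambda^{d-1}$ and $\|y_m(\cdot,b)-h\|_U\le\epsilon$. Put $E=(y_m(\cdot,b)-h)/V$. Both activations are analytic and bounded by $1$ on $|\operatorname{Im}t|\le\pi/4$. Hence, for each Euclidean unit vector $v$, the function $t\mapsto E(tv)$ is analytic in a fixed strip and bounded there by $C\Lambda^{d-1}$. On $[-r,r]$ it is bounded by $e^{-L}$.

Let $\varpi(t)$ be the harmonic measure of $[-r,r]$ in the strip slit along that segment. Harnack's inequality gives $\varpi(t)\ge ce^{-C|t|}$ for real $t$. The two-constants theorem gives $|E(tv)|\le C\Lambda^{d-1}e^{-L\varpi(t)}$. So for $\rho=c_1\Lambda$, with $c_1$ small,
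$$|E(x)|\le C\Lambda^{d-1}e^{-c\sqrt L}\qquad\text{for all real }x\text{ with }|x|_2\le\rho. \tag{10}$$

Write $x=(x_1,x')$ and $w=(w_1,w')$. Let $\psi$ be the $d$th derivative of a function in $C_c^\infty(\mathbb R)$, chosen so that $\int\psi(t)\phi(\gamma t+b_0)\,dt=1$. This is possible because $\phi^{(d)}\not\equiv0$. Let $\chi$ be a smooth probability density supported in $|x'|_2\le1/2$, and put
$$\Psi(x)=\psi(x_1)\,\rho^{1-d}\chi(x'/\rho).$$
For $d=1$ take $\Psi=\psi$. We have $\int\Psi h=V$ and $\|\Psi\|_{L^1}\le C$. For large $L$, (10) therefore gives $\int\Psi y_m\ge V/2$.

For a single unit with $|w|\le R$, let $Q(b)=\int\Psi(x)\phi(w\cdot x+b)\,dx$. It is bounded by $C$, and it decays exponentially because $\int\Psi=0$. Since $|\hat\psi(\tau)|\le C|\tau|^d$ and $\phi'$ is integrable,
$$|\hat Q(\tau)|\le C|\tau|^{-1}|\hat\psi(\tau w_1)|\,|\hat\chi(\rho\tau w')|\le C|\tau|^{d-1}\big(1+\rho|\tau||w'|\big)^{-d-1}\qquad(d\ge2).$$
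Fourier inversion gives $\sup_b|Q(b)|\le CX(w)$, where
$$X(w)=\min\{1,(\rho|w'|)^{-d}\},$$
and $X=1$ when $d=1$. Successful approximation thus requires $\sum_iX(w_i)\ge cV$. Integrating over $w'\in\mathbb R^{d-1}$ gives $\mathbb EX\le C\rho^{1-d}$. By Markov's inequality for random variables, the success probability is at most $Cm/(V\Lambda^{d-1})$.

(b) Choose a real even Schwartz function $\Phi$ on $\mathbb R^d$ with $\hat\Phi\in C_c^\infty$, $\Phi(0)=1$, and $\Phi=0$ on $\mathbb Z^d\setminus\{0\}$. For example, multiply a suitable band-limited Schwartz function by $\prod_j\sin(\pi x_j)/(\pi x_j)$.

Fourier inversion in polar coordinates gives
$$\Phi(x)=\int_{S^{d-1}}g_v(v\cdot x)\,dv,\qquad \hat g_v(\tau)=c_d|\tau|^{d-1}\hat\Phi(\tau v).$$
The functions $\tau\hat g_v(\tau)$ have a common compact support and are uniformly bounded in $C^1$. Hence $\|g_v'\|_{L^1}\le C$, and $g_v(-\infty)=0$. Apply Lemma 2(a) with input weight $\gamma v$. Since the teacher class is closed, convex and symmetric,
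$$\pm\Phi(k(\cdot-x_0))\in\mathcal T(Ce^{Ck})\qquad\text{for all }k\ge1,\ x_0\in\mathbb R^d.$$
This also holds for tanh, because $\sigma(2t)=(1+\tanh t)/2$.

Take $k=c_2L$ with $c_2$ small, and let $\Gamma=U\cap k^{-1}\mathbb Z^d$. This set has between $ck^d$ and $Ck^d$ points. Consider the functions
$$3\epsilon\sum_{x_0\in\Gamma}n_{x_0}\Phi(k(\cdot-x_0)),\qquad n_{x_0}\in\mathbb Z\cap[0,e^{L/2}].$$
They lie in $\mathcal T(V)$, since $C\epsilon e^{L/2}k^de^{Ck}\le\epsilon e^L=V$. There are at least $e^{cL^{d+1}}$ of them, and any two differ by at least $3\epsilon$ at a point of $\Gamma$.

Now fix any weights. Clip the biases to $|b_i|\le RD+\log(Cm/\epsilon)$ and round them to multiples of $\epsilon/(Cm)$. This changes the output by at most $\epsilon/3$, and leaves at most $(Cm/\epsilon)^{2m}$ bias vectors. For $m\le L^d$ that number is at most $e^{CLm}$. Each rounded network is within $4\epsilon/3$ of at most one of our targets.

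So if $m\le cL^d$, every draw of the weights $\epsilon$-covers at most a quarter of the targets. Averaging over the draw gives a fixed target with success probability at most $1/4$. ∎

### A.4 Supplementary lemmas

Let $\mathcal G$ be the set of smooth $g:\mathbb R\to\mathbb R$ such that $g'\in L^1$, $\widehat{g'}$ is supported in $[-1,1]$, and
$$|g(-\infty)|+\|g'\|_{L^1}\le1.$$
This set is invariant under translation. By (F4), its members extend to entire functions with $|g(t)|\le e^{|\operatorname{Im}t|}$. We use the standard formula $\widehat{\sigma'}(\tau)=\pi\tau/\sinh(\pi\tau)$.

**Lemma 2.** *(a) For $g\in\mathcal G$ and $r>0$, there is $\nu\in L^1$ with*
$$g(rt)=g(-\infty)+\int\sigma(t-b)\nu(b)\,db,\qquad |g(-\infty)|+\|\nu\|_{L^1}\le e^{\pi r}.$$

*(b) There are $g_j\in\mathcal G$ and $0\le\alpha_j\le Cje^{-\pi j}$ with $\sigma(t)=\sum_{j\ge1}\alpha_jg_j(jt)$.*

*Proof.* (a) Put $f(t)=g(rt)$ and
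$$\nu=\sum_{j\ge0}\frac{(-1)^j\pi^{2j}}{(2j+1)!}f^{(2j+1)}.$$
By (F4), $\|f^{(2j+1)}\|_{L^1}\le r^{2j}\|g'\|_{L^1}$. Hence $\|\nu\|_{L^1}\le e^{\pi r}\|g'\|_{L^1}$. Also $\hat\nu(\tau)=\widehat{f'}(\tau)\sinh(\pi\tau)/(\pi\tau)$, so $\sigma'*\nu=f'$. Integrate from $-\infty$.

(b) Take an even smooth partition of unity $(\psi_j)_{j\ge1}$ with uniformly bounded first derivatives, where $\psi_j$ is supported in $j-2\le|\tau|\le j$. Define $f_j$ by $\hat f_j=\psi_j\widehat{\sigma'}$. By Cauchy–Schwarz and Plancherel,
$$\|f_j\|_{L^1}\le C\big(\|\hat f_j\|_{L^2}+\|(\hat f_j)'\|_{L^2}\big)\le Cje^{-\pi j}=:\alpha_j.$$
Thus $\sigma'=\sum_jf_j$ in $L^1$. Take $g_j(t)=\alpha_j^{-1}\int_{-\infty}^{t/j}f_j$. ∎

**Lemma 3.** *Let $\phi=\sigma$, $\beta=\infty$ and $H\ge3$. Suppose $0<\|\mu\|\le e^HS_\mu$, and put $\omega(w)=\sup_b|Q_\mu(w,b)|$. Then a uniform $w\in[-R,R]^d$ satisfies $\omega(w)\ge cS_\mu$ with probability at least $c(\log H)^{1-d}$.*

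*Proof.* Fix $\gamma<\gamma_1<\gamma_2<R$, and put $\lambda=\pi/\gamma_1$ and $\kappa=\lambda-\pi/\gamma_2>0$. Define
$$\Omega(\xi)=\sup_{g\in\mathcal G}\Big|\int g(\xi\cdot x)\,d\mu\Big|\le\|\mu\|,\qquad M=\sup_{\xi\in\mathbb R^d}e^{-\lambda|\xi|}\Omega(\xi).$$
Lemma 2(b) and $\lambda\gamma<\pi$ give
$$S_\mu\le M\sum_j\alpha_je^{\lambda\gamma j}\le CM. \tag{11}$$
Letting $b\to\infty$ shows that $|\mu(U)|\le\omega(w)$. So Lemma 2(a) gives
$$\Omega(rw)\le e^{\pi r}\omega(w)\qquad(r>0). \tag{12}$$

*Step 1: growth about a near-maximizer.* Choose $\xi_0\in\mathbb R^d$ and $g\in\mathcal G$ such that $F(\xi)=\int g(\xi\cdot x)\,d\mu$ satisfies $|F(\xi_0)|\ge\frac12Me^{\lambda|\xi_0|}$. The function $G(z)=F(\xi_0+z)/F(\xi_0)$ is entire, with $G(0)=1$. For real $v,y$, the definition of $M$ and (11) give
$$|G(v)|\le2e^{\lambda|v|},\qquad |G(v+iy)|\le Ce^{H+D|y|}. \tag{13}$$

Hence $t\mapsto G(v+ty)e^{iD|y|t}$ is bounded and analytic in the upper half-plane. The Poisson inequality at $t=i$ gives
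$$\log|G(v+iy)|\le D|y|+\frac1\pi\int_{\mathbb R}\frac{\log|G(v+ty)|}{1+t^2}\,dt .$$
Use the first bound in (13) for $|t|\le H$, and the bound $Ce^H$ for $|t|>H$. The right side is then at most
$$C+D|y|+\lambda|v|+\frac{\lambda|y|}{\pi}\log(1+H^2).$$
So there is a constant $C_1\ge1$ such that, with $A=C_1\log H$,
$$|G(z)|\le C_1e^{A|z|}\qquad(z\in\mathbb C^d). \tag{14}$$

*Step 2: a large set of good frequencies.* Fix an integer $k_0$ with $2^{k_0}\ge2C_1$, and put
$$C_2=\log(8d)+\frac{\pi}{\gamma_2},\qquad k=k_0+\Big\lfloor\frac{\kappa|\xi_0|}{C_2}\Big\rfloor,\qquad \rho=\frac{k}{16edA}.$$
Note that $c(1+|\xi_0|)/\log H\le\rho\le k$.

By (14) and Cauchy's estimate, the homogeneous part of $G$ of degree $j\ge1$ is at most $C_1(eA|z|/j)^j$ in modulus. On the cube $[-\rho,\rho]^d$, the function $G$ therefore differs from its Taylor polynomial $P$ of degree $k$ by at most
$$C_1(16d)^{-k}\le\tfrac12(8d)^{-k}.$$
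Since $P(0)=1$, (F3) shows that $|P|\ge(8d)^{-k}$ on at least half of this cube. Thus
$$\Omega(\xi)\ge|F(\xi)|\ge\tfrac14Me^{\lambda|\xi_0|}(8d)^{-k}$$
on a set $E\subset\xi_0+[-\rho,\rho]^d$ of volume at least $\frac12(2\rho)^d$.

*Step 3: from frequencies to weights.* Suppose $\gamma_2\le|w|\le R$ and $rw\in E$ for some $r>0$. Then $r\le(|\xi_0|+k)/\gamma_2$. By (12), the choice of $k$, and (11),
$$\omega(w)\ge\tfrac14Me^{\kappa|\xi_0|-C_2k}\ge\tfrac14Me^{-C_2k_0}\ge cS_\mu .$$

It remains to measure the set of such $w$. The set $E$ lies within Euclidean distance $\sqrt d(|\xi_0|+\rho)$ of the origin. Each ray from the origin meets it in a set of length at most $2\sqrt d\rho$. By polar coordinates, the directions of the rays that meet $E$ have spherical measure at least
$$c\Big(\frac{\rho}{|\xi_0|+\rho}\Big)^{d-1}\ge c(\log H)^{1-d}.$$
For $d=1$, spherical measure means counting measure. The points of these rays with $\gamma_2\le|w|\le R$ therefore have volume at least $c(\log H)^{1-d}$. ∎
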